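# Three-View Sum-of-Correlations CCA Needs exp(Ω(k²)) Least-Squares Solves in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block solvers such as alternating least-squares find the top $k$ canonical components of two views with a number of least-squares solves that is nearly linear in $k$ and logarithmic in the dimension $d$. We prove that no such solver exists for the sum-of-correlations problem with three views. For sufficiently small $\varepsilon$, sufficiently large $k$, and $d\ge \mathrm{poly}(k/\varepsilon)$, every randomized algorithm with error $\varepsilon$ per component needs $\min\{\varepsilon^{-\Omega(k^2)},d^{\Omega(1)}\}$ solves in the worst case. The bound is unconditional. It holds at constant accuracy, with whitened views and exact solves. Conversely, for any fixed number of well-conditioned views, $\varepsilon^{-O(k^2)}\log d$ solves suffice if other computation is not counted. Thus $k^2$ is the correct order of the exponent.

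## 1 Introduction

Canonical correlation analysis (CCA) looks for low-dimensional projections on which different views of a sample agree. Let $X_i\in\mathbb R^{d_i\times n}$, $1\le i\le m$, be the views. Put $d=\sum_i d_i$ and $C_{ij}=X_iX_j^\top/n$, and assume $d_i\ge k$ and $C_{ii}\succ0$. The top-$k$ sum-of-correlations (SUMCOR) problem [7, 8, 10] is

$$f^\star=\max\ \frac1k\sum_{i<j}\operatorname{tr}(\Phi_i^\top C_{ij}\Phi_j)\quad\text{subject to}\quad \Phi_i^\top C_{ii}\Phi_i=I_k .\tag{1}$$

For $m=2$ this is ordinary CCA. A feasible point with value at least $f^\star-\varepsilon$ is called an *$\varepsilon$-solution*.

Scalable solvers reduce (1) to least-squares problems. The truly alternating least-squares (TALS) method of Xu and Li [1] does so very economically. It keeps $k$ columns per view, regresses each view on the other in turn, and converges globally at a linear rate. Alternating methods are also the usual choice for more views, but their general guarantees are local. We ask whether any scheme can give three views a guarantee comparable to that of TALS, allowing momentum, larger blocks, restarts and arbitrary computation between solves.

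The answer is no, and we determine the order of the exponent.

- **Lower bound.** For small $\varepsilon$, large $k$ and $d\ge\mathrm{poly}(k/\varepsilon)$, three views require $\min\{\varepsilon^{-\Omega(k^2)},d^{\Omega(1)}\}$ solves in the worst case (Theorem 1). At a fixed small accuracy, $k\approx\sqrt{\log d}$ components already force a number of solves polynomial in $d$.
- **Upper bound.** For well-conditioned views, $(m/\varepsilon)^{O(mk^2)}\log d$ solves suffice (Theorem 2). This bounds the number of solves only.

The reason can be seen in the analysis of TALS. With two views, the $k\times k$ normalizing matrices cancel from the principal angles. With three views, they weight the regressions against one another, and they need not commute. We build instances in which these matrices have $\exp(\Omega(k^2))$ essentially different configurations, all almost equally good. We then hide a signal matched to one configuration and show that a query cannot serve many configurations at once.

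## 2 Related Work

Globally convergent reductions of two-view CCA to least-squares appear in [1, 2, 3], and accelerated methods in [4, 6]. Without a gap assumption, $\widetilde O(k/\sqrt\varepsilon)$ solves suffice for two views [4, 5]. The MAX-VAR criterion remains an eigenvalue problem for any number of views [12].

For SUMCOR, local algorithms and optimality certificates are studied in [7, 9, 10, 11]. Rupnik et al. [9] prove NP-hardness when $m$ grows. Shu [13] proves NP-hardness of the related unbalanced Procrustes problem. For fixed $m$ and $k$, polynomial-time algorithms for a fixed number of quadratic constraints apply [14], but they read the full matrices. These results do not determine the number of solves.

The closest lower bound is that of Simchowitz, El Alaoui and Recht [15] for eigenvectors, which is linear in $k$. We use their spiked Gaussian model and conditioning argument, with a hidden matrix-valued spike near the threshold of [21]. The existence of exponentially many separated matrix tuples is due to Pisier [16]. Lemma 1 is a version with adjustable separation, based on Harrow's construction [17]. The moment comparison in Lemma 2 follows an idea of [25]. The upper bound combines eigenvector sampling over a parameter set [22], first-order solution of trust-region problems [23], and Gaussian rounding [24].

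## 3 Main Results

**Notations** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The set of $p\times r$ matrices with orthonormal columns is $\mathrm{St}(p,r)$. A *reflection* is a symmetric orthogonal matrix. The letter $c$ denotes positive constants that may change from line to line.

A *least-squares query* $(i,j,\phi)$, with $i=j$ allowed, returns $C_{ij}\phi$ and

$$C_{ii}^{-1}C_{ij}\phi=\arg\min_u\|X_i^\top u-X_j^\top\phi\|^2.$$

One iteration of TALS uses $O(k)$ such queries. A *data query* returns a product $X_iz$ or $X_i^\top\phi$. Algorithms may be randomized and adaptive, and all other computation is free.

For a symmetric matrix $Q$ with row blocks of sizes $p_1,\dots,p_q\ge r$, let

$$\mathrm{opt}(Q)=\max\Big\{\tfrac1r\operatorname{tr}(\mathbf E^\top Q\mathbf E):\ \mathbf E=[E_1;\dots;E_q],\ E_\alpha\in\mathrm{St}(p_\alpha,r)\Big\},$$

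where semicolons denote vertical stacking. A $p\times p$ *GOE matrix* is a random symmetric matrix with density proportional to $\exp(-p\|W\|_F^2/4)$.

### 3.1 Lower Bound

**Theorem 1** *There are absolute constants $c_0,c_1,\varepsilon_0,k_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $k\ge k_0$ and $d\ge(k/\varepsilon)^{c_1}$. Suppose that an algorithm returns an $\varepsilon$-solution with probability at least $2/3$ on every three-view instance with $C_{ii}=I$ and total dimension at most $d$. Then in the worst case it makes at least*

$$\min\{\varepsilon^{-c_0k^2},\ d^{c_0}\}$$

*least-squares queries. The same bound holds for algorithms that use data queries instead, on instances whose joint covariance matrix has condition number at most $4$.*

**Proof** We embed a testing problem in (1), using the lemmas of Section 4. Let $D$ be the constant of Lemma 1, and put

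$$q=3D+1,\quad r=\lfloor k/q\rfloor,\quad p=\lfloor d/(3q)\rfloor,\quad \gamma=\varepsilon^{1/200},$$

$$\theta=1+\gamma/16,\qquad \lambda=\theta/\sqrt D,\qquad g=\theta+\theta^{-1}-2=\Theta(\gamma^2).$$

Let $c_2$ be a constant large enough for Lemmas 2 and 4, and set $F=\lfloor\min\{\gamma^{-r^2/40},\gamma p^{1/c_2}\}\rfloor$. If $k_0$ and $c_1$ are large and $\varepsilon_0$ is small, then

$$r\text{ and }1/\gamma\text{ exceed any prescribed constant},\qquad F\ge\max\{r^6,1/\varepsilon\},\qquad p\ge(F/\gamma)^{c_2}.\tag{2}$$

*The testing problem.* Lemma 1 gives a family $\mathcal F$ of exactly $F$ tuples $S=(S_1,\dots,S_D)$ of $r\times r$ reflections. Call a tuple of reflections *admissible* if its $D$ traces agree with those of the members of $\mathcal F$. For symmetric $p\times p$ matrices $W=(W_1,\dots,W_D)$, define

$$\mathrm{val}(W)=\max\Big\{\frac1{r\sqrt D}\sum_s\operatorname{tr}(E^\top W_sES_s):\ E\in\mathrm{St}(p,r),\ S\text{ admissible}\Big\}.$$

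Under $\mathbb P_0$, the $W_s$ are independent GOE matrices. Under $\mathbb P_S$, we add $\lambda US_sU^\top$ to $W_s$ for every $s$. Here $U$ is one independent $p\times r$ matrix with i.i.d. $N(0,1/p)$ entries. By Lemma 2, with probability at least $0.99$, we have $\max_s\|W_s\|_2\le5$ and

$$\mathrm{val}(W)\le2+g/4\ \text{ under }\mathbb P_0,\qquad \mathrm{val}(W)\ge2+3g/4\ \text{ under }\mathbb P_S.\tag{3}$$

*The embedding.* Lemma 5 turns $W$ into a matrix $Q$ for which the two cases in (3) separate $\mathrm{opt}(Q)$ by $\Omega(g^4)$. Apply Lemma 6 with $\beta=cg^{12}$ for a small $c$. This gives a three-view instance of total dimension at most $3qp\le d$. The two cases place $f^\star$ on opposite sides of a known interval of length

$$\Omega(\beta^7g^4)=\Omega(\gamma^{176})\ge10\varepsilon .$$

Each least-squares query can be answered with $O(1)$ queries of the form $v\mapsto(W_1v,\dots,W_Dv)$.

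*The test.* Suppose that the algorithm uses at most $T$ queries. Run it on this instance, and stop it after $T$ queries even if the norm bound on $W$ fails. Evaluate its output with $3k$ more queries. Declare a spike if the value exceeds the midpoint of the interval.

The probability of this declaration is at most $0.35$ under $\mathbb P_0$ and at least $0.65$ under each $\mathbb P_S$. Lemma 4 therefore gives $T+3k=\Omega(\sqrt F)$. By (2), $T\ge F^{1/3}$. Since $\gamma p^{1/c_2}\ge d^{1/(2c_2)}$ for large $c_1$, the first claim follows.

*Data queries.* The joint covariance $C$ of the instance has spectrum in $[1/2,3/2]$. A Taylor polynomial $\pi$ of $\sqrt x$ at $1$, of degree $O(\log(1/\varepsilon))$, satisfies $\|\pi(C)^2-C\|_2\le\varepsilon/100$. Take the views to be the row blocks of $\sqrt n\,\pi(C)$, where $n$ is the order of $C$. Their joint covariance $\pi(C)^2$ has condition number at most $4$. A data query costs $O(\log(1/\varepsilon))$ products with $C$.

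Renormalizing the blocks maps feasible points of either instance to feasible points of the other, and changes the value by less than $\varepsilon/2$. An $\varepsilon$-solution for the new instance thus gives a $2\varepsilon$-solution for $C$. The same test yields $T\log(1/\varepsilon)+k=\Omega(\sqrt F)$, and again $T\ge F^{1/3}$. ∎

**Remark** The proof allows the algorithm to know $C_{13}$ and $C_{23}$. It also applies to estimating $f^\star$ within $\varepsilon$, and it extends to $m>3$ by adding uncorrelated views. Since runs can be repeated, any method that uses $\mathrm{poly}(k,\log d)$ solves has worst-case success probability $\exp(-\Omega(k^2))$ at accuracy $\varepsilon_0$ when $d=2^{k^2}$. This covers multi-view alternating least-squares with that many iterations and any momentum rule.

### 3.2 Upper Bound

**Theorem 2** *Let $m\ge2$ and $0<\varepsilon\le1/2$. Let $\kappa$ be a given bound on the condition number of $\operatorname{diag}(C_{11},\dots,C_{mm})$. An $\varepsilon$-solution can be found with probability at least $0.9$ using $(m/\varepsilon)^{O(mk^2)}\log(\kappa d)$ least-squares queries.*

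**Proof** We use whitened variables $Z_i=C_{ii}^{1/2}\Phi_i$, stacked as $Z\in\mathbb R^{d\times k}$. Then $k$ times the objective is $\operatorname{tr}(Z^\top MZ)$, where $M$ is symmetric, has zero diagonal blocks, and satisfies $\|M\|_2\le m$. In the original coordinates, applying $M$ to a vector or preparing its inner products costs $O(m^2)$ queries. Put

$$L=m+4m^3/\varepsilon,\quad \rho=\varepsilon/(100m),\quad b=\lceil(16m^2k^2L/\varepsilon)^2\rceil,\quad T=\lceil4L/\rho\rceil .$$

If $dk\le b$, we can read the whole instance, so assume $dk>b$.

Let $\mathcal B$ be the set of tuples $\Lambda$ of symmetric $k\times k$ matrices with $0\preceq\Lambda_i\preceq LI$. Let $\mathcal N\subset\mathcal B$ be a $\rho$-net for the norm $\max_i\|\Lambda_i\|_2$, with $|\mathcal N|\le(3L/\rho)^{mk^2}$. Define the self-adjoint operator $H_\Lambda$ by

$$(H_\Lambda Z)_i=Z_i\Lambda_i-(MZ)_i .$$

Its norm is at most $2L$. The algorithm has three steps.

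1. For each $\Lambda\in\mathcal N$, compute Frobenius-orthonormal matrices $G_1,\dots,G_b$. Each $G_j$ minimizes the Rayleigh quotient of $H_\Lambda$ within $\rho$ on the orthogonal complement of its predecessors. Let $\mathcal S_i$ be the span of the view-$i$ parts of all their columns and of $k$ arbitrary independent vectors. Let $\mathcal Z_0$ be the space of matrices with columns in $\bigoplus_i\mathcal S_i$.
2. Let $\Pi$ project onto $\mathcal Z_0^\perp$. Compute $(\Pi H_\Lambda)^jZ$ for all $\Lambda\in\mathcal N$, all $j\le T$, and all $Z$ in a basis of $\mathcal Z_0$. Enlarge each $\mathcal S_i$ by the view-$i$ parts of their columns. Call the resulting matrix space $\mathcal Z_1$.
3. Query bases of the spaces $\mathcal S_i$ and solve (1) restricted to $\mathcal Z_1$.

In Step 1 we use the power method [26] with Gaussian starts drawn in the original coordinates. Each call needs $O((L/\rho)\log(\kappa dk\,b|\mathcal N|L/\rho))$ iterations for all calls to succeed together with probability $0.9$. The total number of queries is $|\mathcal N|^2\,\mathrm{poly}(mk/\varepsilon)\log(\kappa d)$, as claimed. It remains to show that $\mathcal Z_1$ contains an $\varepsilon$-solution.

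*A response to each multiplier.* Write $Z^{\otimes2}$ for the operator $Y\mapsto\langle Z,Y\rangle Z$, and let $P_\Lambda=b^{-1}\sum_jG_j^{\otimes2}$. Let $\mu_\Lambda$ be the true minimum in the last call for $\Lambda$. The successive minima are nondecreasing, so

$$\langle H_\Lambda,P_\Lambda\rangle\le\mu_\Lambda+\rho,\qquad \langle Y,H_\Lambda Y\rangle\ge\mu_\Lambda\|Y\|_F^2\quad(Y\in\mathcal Z_0^\perp).\tag{4}$$

Split an optimal point as $Z^\star=Z^0+Y^\star$, with $Z^0\in\mathcal Z_0$ and $Y^\star\in\mathcal Z_0^\perp$. Put $w=\|Y^\star\|_F^2\le mk$. By (4), the function

$$\chi(Y)=\langle Z^0+Y,H_\Lambda(Z^0+Y)\rangle+\mu_\Lambda(w-\|Y\|_F^2)$$

is convex and $8L$-smooth on $\mathcal Z_0^\perp$. Consider $T$ projected gradient steps from $0$ on the ball $\|Y\|_F^2\le w$. By the standard rate [27], they give a point $Y_\Lambda$ with $\chi(Y_\Lambda)\le\chi(Y^\star)+\rho w$. Step 2 ensures that $Y_\Lambda\in\mathcal Z_1$. Define

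$$\ell(\Lambda,\Omega)=\sum_i\operatorname{tr}\Lambda_i-\langle H_\Lambda,\Omega\rangle,\qquad \Omega_\Lambda=(Z^0+Y_\Lambda)^{\otimes2}+(w-\|Y_\Lambda\|_F^2)P_\Lambda .$$

We have $\operatorname{tr}\Omega_\Lambda=mk$ and $\chi(Y^\star)=\sum_i\operatorname{tr}\Lambda_i-kf^\star$. Hence $\ell(\Lambda,\Omega_\Lambda)\ge kf^\star-2\rho mk$. Moving the first argument by $\rho$ loses at most another $2\rho mk$.

*One response to all multipliers.* By the minimax theorem, some convex combination $\Omega$ of the $\Omega_\Lambda$ satisfies $\min_{\mathcal B}\ell(\cdot,\Omega)\ge kf^\star-4\rho mk$. It has the form

$$\Omega=\bar Z^{\otimes2}+\Sigma'+w'P' .$$

Here $\bar Z\in\mathcal Z_1$, $\Sigma'$ is the covariance of the mixture of the $Y_\Lambda$, $w'\ge0$, and $P'\in\mathcal P:=\operatorname{conv}\{P_\Lambda\}$.

The operator $\Sigma'$ is supported on $\mathcal Z_0^\perp$. By (4), each $\Lambda\in\mathcal B$ therefore has some $P\in\mathcal P$ with

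$$\langle H_\Lambda,(\operatorname{tr}\Sigma')P-\Sigma'\rangle\le3\rho mk .$$

By minimax again, one $P$ works for all $\Lambda$. Replacing $\Sigma'$ by $(\operatorname{tr}\Sigma')P$ gives $\Omega'=\bar Z^{\otimes2}+\Sigma$, where $\Sigma\succeq0$ is supported on $\mathcal Z_0$ and

$$\operatorname{tr}\Omega'=mk,\qquad\|\Sigma\|_2\le mk/b,\qquad\min_{\mathcal B}\ell(\cdot,\Omega')\ge kf^\star-7\rho mk .$$

*Rounding.* Draw $Z\sim N(\bar Z,\Sigma)$. A quadratic form of norm at most $1$, evaluated at $Z$, has variance at most $4\|\Sigma\|_2\,mk\le4m^2k^2/b$. The form $\langle Z,H_\Lambda Z\rangle$ is a combination of $mk^2+1$ fixed forms of this kind, with coefficients bounded by $L$. Thus

$$\mathbb E\max_{\Lambda\in\mathcal B}|\ell(\Lambda,Z^{\otimes2})-\ell(\Lambda,\Omega')|\le\varepsilon k/4 .$$

Minimizing over $\Lambda$ explicitly, we obtain some $Z\in\mathcal Z_1$ with

$$\operatorname{tr}(Z^\top MZ)-Lx\ge k(f^\star-\varepsilon/2),\qquad x:=\sum_i\operatorname{tr}(Z_i^\top Z_i-I)_+ .$$

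Clip the singular values of each $Z_i$ at $1$. This moves $Z$ by at most $\sqrt x$ in Frobenius norm. It lowers the quadratic objective by at most

$$m(2\sqrt{mkx}+x)\le Lx+\varepsilon k/4 .$$

Finally, the objective is affine in each block and $\dim\mathcal S_i\ge k$. We can therefore replace the blocks one at a time by matrices with orthonormal columns in $\mathcal S_i$, without lowering the objective. ∎

**Remark** For three whitened views, small $\varepsilon$, large $k$, and $\varepsilon^{-k^2}\le d\le\exp(\varepsilon^{-k^2})$, the two theorems show that the worst-case number of solves is $\varepsilon^{-\Theta(k^2)}$.

## 4 Lemmas

We use the following known facts.

**(F1)** [18] The symmetric groups have generating sets of bounded size such that $\sum_h\|\pi(h)x-x\|^2\ge c\|x\|^2$ for every orthogonal representation $\pi$ without nonzero invariant vectors. The sum is over the generators, and $c$ is absolute.

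**(F2)** [19] For $1\le h\le r/2$ and $0<\delta<1$, covering the rank-$h$ orthogonal projections on $\mathbb R^r$ by Frobenius balls of radius $\delta\sqrt h$ takes at least $(c/\delta)^{h(r-h)}$ balls.

**(F3)** [20] A GOE matrix satisfies $\mathbb P(\|W\|_2>2+t)\le2e^{-pt^2/4}$. A function of independent GOE matrices that is $1$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-pt^2/4}$. For $p'\ge r$, the singular values of a $p'\times r$ matrix with i.i.d. $N(0,1/p)$ entries lie within $\sqrt{r/p}+t$ of $\sqrt{p'/p}$, except with probability $2e^{-pt^2/2}$.

**(F4)** [15] Multiply independent GOE matrices by the same adaptively chosen orthonormal vectors. Conditionally on the responses, their compressions to the orthogonal complement of these vectors are independent, with density proportional to $\exp(-p\|\cdot\|_F^2/4)$. This follows by induction from orthogonal invariance.

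### 4.1 The Testing Problem

**Lemma 1** *There is an absolute constant $D$ such that the following holds for $r\ge4$ and all $\gamma>0$ below an absolute constant. There are at least $\gamma^{-r^2/40}$ tuples of $D$ reflections of order $r$, all with the same list of traces, such that for any distinct $S,S'$,*

$$\Big\|\sum_sS_sXS'_s\Big\|_F\le D(1-\gamma)\|X\|_F\qquad\text{for all }X .$$

**Proof** Every permutation is a product of two permutations of order at most two. By the triangle inequality, we may therefore take the generators in (F1) to have order at most two. Represent the generators of the symmetric group on $r+1$ letters on the $r$-dimensional space of vectors with zero sum. Pad them with identities to obtain reflections $S_1=I,S_2,\dots,S_{D-1}$.

This representation is absolutely irreducible, so conjugation has no invariant vector among nonzero traceless matrices. Hence

$$\sum_{s<D}\|S_sX_0-X_0S_s\|_F^2\ge c\|X_0\|_F^2\qquad\text{if }\operatorname{tr}X_0=0 .$$

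All tuples share these $D-1$ entries. For the last entry, (F2) gives, for small $\delta$, at least $\delta^{-r^2/10}$ reflections with $\lfloor r/2\rfloor$ positive eigenvalues and pairwise Frobenius distances at least $\delta\sqrt r$.

The operator $\mathcal TX=\sum_sS_sXS'_s$ is self-adjoint. Write $X=\alpha I/\sqrt r+X_0$, with $\|X\|_F=1$ and $\operatorname{tr}X_0=0$. Then

$$D-\langle X,\mathcal TX\rangle=\tfrac12\sum_s\|S_sX-XS_s'\|_F^2\ge\tfrac c2\|X_0\|_F^2+\tfrac12\big(|\alpha|\delta-2\|X_0\|_F\big)_+^2 .$$

The right side is $\Omega(\delta^2)$, whether or not $\|X_0\|_F\ge\delta/8$. Also $\langle X,\mathcal TX\rangle\ge2-D$, because $S_1=I$. Take $\delta$ to be a large constant times $\sqrt\gamma$. For small $\gamma$ we have $\delta\le\gamma^{1/4}$, which gives the stated count. ∎

In Lemmas 2–4, the notation is that of the proof of Theorem 1, and (2) is assumed.

**Lemma 2** *Under $\mathbb P_0$ and under each $\mathbb P_S$, with probability at least $0.99$, we have $\max_s\|W_s\|_2\le5$ and the corresponding inequality in (3).*

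**Proof** By (F3), all GOE parts have norm at most $3$, and $\lambda\|U\|_2^2\le2$, except with probability $e^{-\Omega(p)}$.

*No spike.* Fix symmetric $T_s$ with $\|T_s\|_2\le1$, and let $\mathcal X=D^{-1/2}\sum_sW_s\otimes T_s$. The expected trace of every word in the $W_s$ is nonnegative. The trace of every word in the $T_s$ is at most $r$. Since $D^{-1/2}\sum_sW_s$ is again a GOE matrix,

$$\mathbb E\operatorname{tr}\mathcal X^{2j}\le r\,\mathbb E\operatorname{tr}W_1^{2j}\le rp\big(2+O(\sqrt{j/p})\big)^{2j}.$$

Taking $j=\lceil\sqrt p\rceil$ gives $\mathbb E\|\mathcal X\|_2\le2+O(p^{-1/4})$.

The norm of $\mathcal X$ is $1$-Lipschitz in $W$. Apply (F3) with $t=g/10$ on a spectral-norm net of tuples $T$ with mesh $g/(100\sqrt D)$. Such a net has at most $O(1/g)^{Dr^2}$ points. By (2), with probability at least $0.995$, we have $\|\mathcal X\|_2\le2+g/4$ for all $T$ simultaneously. This bounds $\mathrm{val}(W)$, since $\|E\|_F^2=r$.

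*With a spike.* Let $W^0_s$ be the GOE parts, and define the self-adjoint operator $\mathcal WE=D^{-1/2}\sum_sW_s^0ES_s$. Let $E_0$ be the polar factor of $U$. Inductively, let $Y_j$ be $\mathcal WE_j$ with its columns projected off those of $E_0,\dots,E_j$, and let $E_{j+1}$ be the polar factor of $Y_j$. Then $E_i^\top E_j=\delta_{ij}I$, and

$$\langle E_{j+1},\mathcal WE_j\rangle=\|Y_j\|_*,\qquad\langle E_i,\mathcal WE_j\rangle=0\quad(i>j+1).$$

Condition on the earlier steps. By (F4), $Y_j$ is a $(p-(j+1)r)\times r$ matrix with i.i.d. $N(0,1/p)$ entries, and $\langle E_j,\mathcal WE_j\rangle\sim N(0,2r/p)$. Put $J=\lceil20/g\rceil$. By (2) and (F3), with probability at least $0.995$, for all $j\le J$,

$$\|Y_j\|_*\ge r(1-g/100),\quad|\langle E_j,\mathcal WE_j\rangle|\le rg/100,\quad\sigma_{\min}(U)^2\ge1-g/100 .$$

Take $E=\sum_{j=0}^Ja_jE_j$, with $a_j\propto\theta^{-j}$ and $\sum_ja_j^2=1$. Then $E\in\mathrm{St}(p,r)$ and $E^\top U=a_0(U^\top U)^{1/2}$. Moreover, $a_0^2\ge1-\theta^{-2}$ and $a_J^2\le1/J$, so

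$$\theta a_0^2+2\sum_{j<J}a_ja_{j+1}=\theta a_0^2+\frac2\theta(1-a_J^2)\ge2+0.9g .$$

The pair $(E,S)$ therefore has value at least $(1-g/100)(2+0.9g)-g/100\ge2+3g/4$. ∎

The next lemma is deterministic. It limits the number of tuples whose signal one sequence of queries can amplify.

**Lemma 3** *Let $K_1,\dots,K_D\in\mathbb R^{N\times N}$ satisfy $\sum_sK_sK_s^\top\preceq\theta^2I$. Define $\mathcal K_SG=\lambda\sum_sK_sGS_s$ on $\mathbb R^{N\times r}$, and put*

$$t=\lceil\gamma^{-1}\ln(rF)\rceil,\qquad A=(erF)^{1/4},\qquad\sigma=1/(2t\sqrt A).$$

*Then at most $8NrA$ tuples $S\in\mathcal F$ have $\sigma_{\min}(I-\mathcal K_S)<\sigma$.*

**Proof** Call these tuples bad. For each of them choose $G_S$ with $\|G_S\|_F=1$ and $\|G_S-\mathcal K_SG_S\|_F<\sigma$. We have $\|\mathcal K_S\|_2\le\theta^2$ and $\theta^{4t}\le A$. Telescoping gives

$$\|\mathcal K_S^tG_S\|_F\ge1-\sigma t\theta^{2t}\ge1/2.\tag{5}$$

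For a word $w=(s_1,\dots,s_t)$, write $K_w=K_{s_t}\cdots K_{s_1}$ and $S_w=S_{s_1}\cdots S_{s_t}$. Then $\sum_wK_wK_w^\top\preceq\theta^{2t}I$. For real coefficients $x_S$ indexed by the bad tuples, it follows that

$$\Big\|\sum_Sx_S\mathcal K_S^tG_S\Big\|_F^2=\lambda^{2t}\Big\|\sum_wK_w\sum_Sx_SG_SS_w\Big\|_F^2\le\frac{\theta^{4t}}{D^t}\sum_w\Big\|\sum_Sx_SG_SS_w\Big\|_F^2 .$$

Expand the last square. With $\mathcal T$ as in Lemma 1,

$$D^{-t}\sum_w\langle G_SS_w,G_{S'}S'_w\rangle=D^{-t}\operatorname{tr}\mathcal T^t(G_S^\top G_{S'}).$$

This equals $1$ for $S=S'$. Otherwise its absolute value is at most $\sqrt r(1-\gamma)^t\le1/F$.

The matrix whose columns are the vectorized $\mathcal K_S^tG_S$ thus has squared spectral norm at most $2A$. Its rank is at most $Nr$, so its squared Frobenius norm is at most $2NrA$. By (5), each column contributes at least $1/4$. ∎

**Lemma 4** *Consider an algorithm that makes $N\le\sqrt F$ queries $v\mapsto(W_sv)_{s\le D}$. The laws of its output under $\mathbb P_0$ and under $F^{-1}\sum_{S\in\mathcal F}\mathbb P_S$ differ by at most $0.05$ in total variation.*

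**Proof** We may fix the algorithm's randomness and assume that its queries $V=(v_1,\dots,v_N)$ are orthonormal. Let $\xi_{s,j}$ be $W_sv_j$ projected off $v_1,\dots,v_j$, and let $a_{s,j}=v_j^\top W_sv_j$. Put

$$\Xi_s=(\xi_{s,1},\dots,\xi_{s,N}),\quad\Xi=(\Xi_1,\dots,\Xi_D),\quad K_s=V^\top\Xi_s,\quad Y_s=(I-VV^\top)\Xi_s .$$

Each $K_s$ is strictly lower triangular, and

$$V^\top W_sV=K_s+K_s^\top+\operatorname{diag}(a_{s,j})_j,\qquad(I-VV^\top)W_sV=Y_s .$$

*Typical transcripts.* Under $\mathbb P_0$, (F4) shows that the variables of step $j$ are conditionally independent centered Gaussians. Their variance is $2/p$ for $a_{s,j}$, and $1/p$ in each of the $p-j$ available directions for $\xi_{s,j}$. Since $N^2\le p$, each entry of $\Xi^\top\Xi-I$ has second moment at most $3/p$. By Markov's inequality, with probability at least $0.99$,

$$\|\Xi^\top\Xi-I\|_2\le\zeta,\qquad\max_{s,j}|a_{s,j}|\le\zeta,\qquad\text{where }\zeta=30DN/\sqrt p .\tag{6}$$

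Fix a transcript satisfying (6). Then $\sum_sK_sK_s^\top=V^\top\Xi\Xi^\top V\preceq(1+\zeta)I\preceq\theta^2I$. By Lemma 3 and (2), at most $1\%$ of the tuples are bad. We show that every other tuple has likelihood ratio at least $0.98$.

*The likelihood ratio.* Given $U$, put $\Delta_s=\lambda US_sU^\top$. The likelihood ratio of the full matrices is

$$\exp\sum_s\Big(\frac p2\langle\Delta_s,W_s\rangle-\frac p4\|\Delta_s\|_F^2\Big).$$

The ratio for the transcript is its conditional expectation under $\mathbb P_0$. By (F4), this removes from each $\Delta_s$ its compression to the complement of $V$.

Write $U=VG/\sqrt p+U_\perp$ with $V^\top U_\perp=0$. Put $Y=\sum_sY_sGS_s$ and $\Gamma=\sum_sS_sG^\top GS_s$. The remaining exponent is

$$\frac\lambda2\sum_s\operatorname{tr}(G^\top V^\top W_sVGS_s)-\frac{\lambda^2}{4p}\sum_s\|GS_sG^\top\|_F^2+\lambda\sqrt p\,\langle U_\perp,Y\rangle-\frac{\lambda^2}2\operatorname{tr}(U_\perp\Gamma U_\perp^\top).$$

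We now average over $U$ with the transcript fixed. The matrix $G$ is standard Gaussian and independent of $U_\perp$. Integrating the exponential of the last two terms over $U_\perp$ gives

$$\det\Big(I+\frac{\lambda^2}p\Gamma\Big)^{-(p-N)/2}\exp\Big(\frac{\lambda^2}2\operatorname{tr}\Big[Y\Big(I+\frac{\lambda^2}p\Gamma\Big)^{-1}Y^\top\Big]\Big).$$

We have $\lambda^2\operatorname{tr}\Gamma=\theta^2\|G\|_F^2$. Hence the determinant factor is at least $\exp(-\theta^2\|G\|_F^2/2)$, and the inverse is at least $(1-\theta^2\|G\|_F^2/p)I$. By (6),

$$\lambda^2\|Y\|_F^2=\lambda^2\Big\|\sum_s\Xi_sGS_s\Big\|_F^2-\|\mathcal K_SG\|_F^2=(\theta^2+O(\zeta))\|G\|_F^2-\|\mathcal K_SG\|_F^2 .$$

The first term of the exponent is $\langle G,\mathcal K_SG\rangle+O(\zeta\|G\|_F^2)$, and the second is $O(\|G\|_F^4/p)$. Including the density of $G$, the likelihood ratio for $S$ is at least

$$(2\pi)^{-Nr/2}\int\exp\Big(-\tfrac12\|(I-\mathcal K_S)G\|_F^2-O\big(\zeta\|G\|_F^2+\|G\|_F^4/p\big)\Big)\,dG .$$

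The operator $\mathcal K_S$ is nilpotent, so the substitution $G'=(I-\mathcal K_S)G$ has Jacobian $1$. The set $\|G'\|_F^2\le100Nr$ has standard Gaussian measure at least $0.99$. If $S$ is not bad, then on this set

$$\|G\|_F^2\le100Nr/\sigma^2\le(F/\gamma)^{O(1)}.$$

For large $c_2$, the error term is therefore at most $0.01$, and the ratio is at least $0.98$.

The likelihood ratio of the mixture is thus at least $0.97$ on an event of $\mathbb P_0$-probability at least $0.99$. The total variation distance is at most $0.04$. ∎

### 4.2 Reduction to Three Views

The objective in $\mathrm{val}(W)$ is cubic in $(E,S)$. We first express it through a quadratic objective.

**Lemma 5** *Suppose that $\max_s\|W_s\|_2\le5$. There are a number $b_1=O(g^{-3})$, independent of $W$, and a symmetric matrix $Q$ with $q=3D+1$ row blocks and order $(2D+1)p+2Dr$, such that $\|Q\|_2\le1$ and*

$$\mathrm{val}(W)\le b_1\,\mathrm{opt}(Q)\le\mathrm{val}(W)+g/8 .$$

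*The matrix $Q$ is affine in $W$, and a product with it costs $O(1)$ queries to $W$.*

**Proof** Let $r_s^\pm$ be the multiplicities of the eigenvalues $\pm1$ of an admissible $S_s$. The $q$ variables, each with $r$ orthonormal columns, are

$$E,\qquad[O_s^+;O_s^-],\qquad[B_s^+;T_s^-],\qquad[B_s^-;T_s^+]\qquad(1\le s\le D).$$

Here $E$ and $B_s^\pm$ have $p$ rows, while $O_s^\pm$ and $T_s^\pm$ have $r_s^\pm$ rows. Define $u\ge0$ by

$$ru^2=\sum_s\big(\|B_s^++B_s^--E\|_F^2+\|T_s^+-O_s^+\|_F^2+\|T_s^--O_s^-\|_F^2\big).$$

For $\nu\ge1$, consider the objective

$$\frac1{r\sqrt D}\sum_s\operatorname{tr}\big(E^\top W_s(B_s^+-B_s^-)\big)-\nu u^2 .\tag{7}$$

It has the form $b_1\operatorname{tr}(\mathbf E^\top Q\mathbf E)/r$, with $\|Q\|_2\le1$ and $b_1=O(\nu)$.

Given $E$ and an admissible $S$, let $\Pi_s^\pm=(I\pm S_s)/2$. Choose $O_s^\pm=T_s^\pm$ with Gram matrix $\Pi_s^\pm$, and set $B_s^\pm=E\Pi_s^\pm$. This point is feasible and has $u=0$, which proves the first inequality.

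Conversely, take any feasible point and drop the index $s$. Since $[O^+;O^-]$ is square, the matrices $\Pi^\pm=(O^\pm)^\top O^\pm$ are complementary projections. The reflections $S=\Pi^+-\Pi^-$ form an admissible tuple. Orthonormality gives

$$\|B^\pm\Pi^\mp\|_F^2=\|O^\mp\Pi^\mp\|_F^2-\|T^\mp\Pi^\mp\|_F^2\le2ur .$$

Moreover,

$$B^+-B^--ES=(B^++B^--E)S+2B^+\Pi^--2B^-\Pi^+,$$

so this matrix has Frobenius norm at most $(u+6\sqrt u)\sqrt r$. Thus (7) is at most

$$\mathrm{val}(W)+5\sqrt D\,(u+6\sqrt u)-\nu u^2\le\mathrm{val}(W)+O(\nu^{-1/3}).$$

Take $\nu$ to be a large constant times $g^{-3}$. ∎

The last lemma shows that three views can simulate any fixed number of orthonormality constraints, at the cost of a constant factor in the number of components.

**Lemma 6** *Fix $q$, and let all constants depend only on $q$. Let $k\ge q$, $r=\lfloor k/q\rfloor$, $p_1,\dots,p_q\ge r$, and let $\beta>0$ be sufficiently small. To every symmetric $Q$ with these block sizes and $\|Q\|_2\le1$, one can assign a top-$k$ three-view instance with $d_i=k+\sum_\alpha p_\alpha$, $C_{ii}=I$, and $\|C_{ij}\|_2\le1/4$ for $i\ne j$, such that*

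$$f^\star=a+b\big(\mathrm{opt}(Q)+O(\beta^{1/3})\big),\qquad b=\Omega(\beta^7).$$

*The numbers $a,b$ and the matrices $C_{13},C_{23}$ do not depend on $Q$. The matrix $C_{12}$ is symmetric and affine in $Q$, and a product with it costs at most $q$ products with $Q$.*

**Proof** *An auxiliary pencil.* For a small constant $\tau>0$, define the $q\times q$ matrices

$$A_0=\operatorname{diag}(j^2)_{j\le q}-\tau\mathbf 1\mathbf 1^\top,\qquad\Lambda_0=\operatorname{diag}(2j)_{j\le q}.$$

For $\alpha=1,\dots,q$, let $\mu_\alpha$ be the least eigenvalue of $A_0-\alpha\Lambda_0$. The $\alpha$-th diagonal entry shows that $\mu_\alpha\le-1$. By the Perron–Frobenius theorem, $\mu_\alpha$ is simple and has a positive unit eigenvector $\psi_\alpha$. As $\tau\to0$, this vector tends to the $\alpha$-th coordinate vector. Fix $\tau$ so that the $\psi_\alpha$ are linearly independent. All the numbers $\omega_{\alpha\alpha'}=\psi_\alpha^\top\psi_{\alpha'}$ are positive.

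Pad $A_0\otimes I_r$ and $\Lambda_0\otimes I_r$ with zeros to obtain $k\times k$ matrices $A$ and $\Lambda$. Pad $\psi_\alpha\otimes I_r$ with zero rows to obtain a $k\times r$ matrix $J_\alpha$. Then

$$J_\alpha^\top J_{\alpha'}=\omega_{\alpha\alpha'}I,\qquad H_\alpha:=A-\alpha\Lambda-\mu_\alpha I\succeq c(I-J_\alpha J_\alpha^\top),\qquad H_\alpha J_\alpha=0 .$$

*The instance.* Let $\Gamma=\sum_\alpha\alpha J_\alpha J_\alpha^\top$, and let $\widetilde Q$ have blocks $Q_{\alpha\alpha'}/\omega_{\alpha\alpha'}$. Define

$$M=A\oplus\Big(\bigoplus_\alpha\mu_\alpha I_{p_\alpha}+\beta\widetilde Q\Big),\qquad R=(-\beta^2\Gamma)\oplus\bigoplus_\alpha\alpha I_{p_\alpha},\qquad B=(I+R)^{1/2},$$

$$C_{12}=\eta\,(\beta^4M-B^2+(q+2)I),\qquad C_{13}=C_{23}=\eta B .$$

For small $\beta$ we have $C_{12}\succeq0$. A small constant $\eta$ makes all three norms at most $1/4$. The joint matrix is then positive definite, so it is a valid covariance.

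Since $C_{12}\succeq0$, the objective at $(\Phi_1,\Phi_2,\Phi_3)$ is at most the average of its values at $(\Phi_1,\Phi_1,\Phi_3)$ and $(\Phi_2,\Phi_2,\Phi_3)$. We may thus take $\Phi_1=\Phi_2=\Phi$. Maximizing over $\Phi_3$ produces the term $2\eta\|B\Phi\|_*$. Consequently,

$$kf^\star=\eta(q+3)k+\eta\beta^4\max_{\Phi^\top\Phi=I}h(\Phi),\tag{8}$$

where

$$h(\Phi)=\operatorname{tr}(\Phi^\top M\Phi)-\beta^{-4}\big\|(I+\Phi^\top R\Phi)^{1/2}-I\big\|_F^2 .$$

The squared norm here lies between $c\|\Phi^\top R\Phi\|_F^2$ and $\|\Phi^\top R\Phi\|_F^2$.

*Coordinates.* Write $\Phi=[\Phi_0;\beta Y]$, where $\Phi_0$ is $k\times k$ and $Y=[Y_1;\dots;Y_q]$. The function $h$ is invariant under right multiplication by orthogonal matrices. Because $\Phi_0$ is square, we may assume that $\Phi_0=(I-\beta^2Y^\top Y)^{1/2}$. Put

$$\Delta=\sum_\alpha\alpha Y_\alpha^\top Y_\alpha-\Gamma,\qquad h_0=\operatorname{tr}A-\beta^2\langle\Lambda,\Gamma\rangle .$$

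Direct substitution gives

$$\operatorname{tr}(\Phi^\top M\Phi)=h_0+\beta^2\Big(\beta\operatorname{tr}(Y^\top\widetilde QY)-\sum_\alpha\operatorname{tr}(Y_\alpha H_\alpha Y_\alpha^\top)-\langle\Lambda,\Delta\rangle\Big),\tag{9}$$

and $\Phi^\top R\Phi=\beta^2(\Delta+\Gamma-\Phi_0\Gamma\Phi_0)$. Since $0\preceq I-\Phi_0\preceq\beta^2Y^\top Y\preceq\beta^2(\Gamma+\Delta)$,

$$\|\beta^{-2}\Phi^\top R\Phi-\Delta\|_F=O\big(\beta^2(\sqrt k+\|\Delta\|_F)\big).\tag{10}$$

*Lower estimate.* Call $Y$ *ideal* if $Y_\alpha=E_\alpha J_\alpha^\top$ with $E_\alpha\in\mathrm{St}(p_\alpha,r)$ for every $\alpha$. An ideal $Y$ has $\Delta=0$ and $Y_\alpha H_\alpha=0$, and it gives a feasible $\Phi$ for small $\beta$. It also satisfies $\operatorname{tr}(Y^\top\widetilde QY)=\operatorname{tr}(\mathbf E^\top Q\mathbf E)$. By (9) and (10),

$$\max h\ge h_0+\beta^3r\,\mathrm{opt}(Q)-O(\beta^4k).$$

*Upper estimate.* For any feasible $\Phi$, (10) shows that the penalty in $h$ is at least $c\|\Delta\|_F^2-O(\beta^4k)$. Half of this quadratic term absorbs $\beta^2|\langle\Lambda,\Delta\rangle|$, up to $O(\beta^4k)$. Define $v\ge0$ by

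$$kv^2=\|\Delta\|_F^2+\sum_\alpha\|Y_\alpha(I-J_\alpha J_\alpha^\top)\|_F^2 .$$

Then (9) gives

$$\beta^{-2}(h-h_0)\le\beta\operatorname{tr}(Y^\top\widetilde QY)-ckv^2+O(\beta^2k).\tag{11}$$

We next bound the distance from $Y$ to an ideal matrix. Set $E'_\alpha=Y_\alpha J_\alpha$ and $Y'_\alpha=E'_\alpha J_\alpha^\top$. Then $\|Y-Y'\|_F\le v\sqrt k$ and

$$\|Y'\|_F^2\le\|Y\|_F^2\le\operatorname{tr}(\Gamma+\Delta)=O(k(1+v)).$$

It follows that

$$\Big\|\sum_\alpha\alpha J_\alpha(E_\alpha'^\top E'_\alpha-I)J_\alpha^\top\Big\|_*\le\|\Delta\|_*+O(\|Y-Y'\|_F\|Y\|_F)=O(k(v+v^2)).$$

Multiplying on both sides by the dual basis of the $\psi_\alpha$, tensored with $I_r$, isolates each summand. Hence $\|E_\alpha'^\top E'_\alpha-I\|_*=O(k(v+v^2))$.

For $x\ge0$ we have $(x-1)^2\le|x^2-1|$. The squared Frobenius distance from $E'_\alpha$ to a polar factor in $\mathrm{St}(p_\alpha,r)$ therefore obeys the same bound. So $Y$ is within $O(\sqrt k(\sqrt v+v))$ of an ideal matrix, and

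$$\operatorname{tr}(Y^\top\widetilde QY)\le r\,\mathrm{opt}(Q)+O\big(k(\sqrt v+v^2)\big).$$

Insert this in (11) and maximize over $v$. For small $\beta$, we obtain

$$\max h\le h_0+\beta^3r\,\mathrm{opt}(Q)+O(\beta^{10/3}k).$$

Since $k\le2qr$, the two estimates and (8) prove the lemma with $b=\eta\beta^7r/k$. ∎

## 5 Discussion

For SUMCOR in high dimension, going from two views to three changes the worst-case number of solves from nearly linear in $k$ to exponential in $k^2$. A multi-view guarantee like that of TALS therefore needs assumptions on the data, a coarser approximation, or a different criterion such as MAX-VAR.

Our constants are poor: $\varepsilon_0$ is very small and $k_0$ is very large. The lower bound concerns the simultaneous problem (1) and does not address components extracted one at a time. We leave open the constant in the exponent, and whether $d^{c_0}$ in Theorem 1 can be raised to $d^{1-o(1)}$.

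## References

[1] Z. Xu and P. Li. Towards practical alternating least-squares for CCA. *NeurIPS*, 2019.

[2] R. Ge, C. Jin, S. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. *ICML*, 2016.

[3] W. Wang, J. Wang, D. Garber, and N. Srebro. Efficient globally convergent stochastic optimization for canonical correlation analysis. *NIPS*, 2016.

[4] Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*, 2017.

[5] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NIPS*, 2015.

[6] P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.

[7] P. Horst. Relations among m sets of measures. *Psychometrika*, 1961.

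[8] J. Kettenring. Canonical analysis of several sets of variables. *Biometrika*, 1971.

[9] J. Rupnik, P. Skraba, J. Shawe-Taylor, and S. Guettes. A comparison of relaxations of multiset canonical correlation analysis and applications. arXiv:1302.0974.

[10] C. Kanatsoulis, X. Fu, N. Sidiropoulos, and M. Hong. Structured SUMCOR multiview canonical correlation analysis for large-scale data. arXiv:1804.08806.

[11] J.-H. Won, H. Zhou, and K. Lange. Orthogonal trace-sum maximization: applications, local algorithms, and global optimality. arXiv:1811.03521.

[12] X. Fu, K. Huang, M. Hong, N. Sidiropoulos, and A. M.-C. So. Scalable and flexible multiview MAX-VAR canonical correlation analysis. arXiv:1605.09459.

[13] K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913.

[14] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 2016.

[15] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

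[16] G. Pisier. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.*, 2014.

[17] A. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.*, 2008.

[18] M. Kassabov. Symmetric groups and expander graphs. *Invent. Math.*, 2007.

[19] S. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publ.*, 1998.

[20] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[21] D. Féral and S. Péché. The largest eigenvalue of rank one deformation of large Wigner matrices. *Comm. Math. Phys.*, 2007.

[22] M. Manucci, E. Mengi, and N. Guglielmi. Uniform approximation of eigenproblems of a large-scale parameter-dependent Hermitian matrix. arXiv:2409.05791.

[23] E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Math. Program.*, 2016.

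[24] A. Barvinok. Convexity of the image of a quadratic map via the relative entropy distance. *Beitr. Algebra Geom.*, 2014.

[25] U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.*, 1999.

[26] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

[27] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
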